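# The Golden Ratio in the C-FISTA Projection Algorithm, and Momentum Rules That Converge in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Jolaoso and Shehu proved linear convergence of a C-FISTA type algorithm for quasi-variational inequalities whose gradient projection map is a Hilbert space contraction. Their momentum parameter is constant and at most $1/\phi$, where $\phi$ is the golden ratio. We determine what this number marks. For Hilbert space contractions the exact bound is $1$, even if the parameter varies arbitrarily. For variable parameters and contractions in an arbitrary norm, the exact bound is $1/\phi$. Above it, a schedule of period six cycles on a finite-dimensional implicit obstacle problem that is contractive in the maximum norm.

The same method decides which affine momentum rules, with constant coefficients, finite memory and nonzero weight on the newest iterate, converge for every contraction on every Banach space. The criterion is a positivity condition over a set of time lags, and linear programming can test it. It reduces to convexity of the weights when at most six iterates are used. With seven iterates, a negative weight is possible.

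**Keywords:** Quasi-variational inequalities; C-FISTA; golden ratio; maximum norm; optimal transport

**MSC classification:** 47H09, 47J20, 47J25, 65K15.

## 1 Introduction

Let $H$ be a real Hilbert space, let $\mathcal A:H\to H$, and let $K(x)\subset H$ be nonempty, closed and convex for each $x$. The *quasi-variational inequality* (QVI) asks for a point $x_*\in K(x_*)$ with

$$\langle \mathcal A(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in K(x_*).\tag{1}$$

For any $\gamma>0$, its solutions are the fixed points of

$$T_\gamma(w):=P_{K(w)}(w-\gamma\mathcal A(w)).\tag{2}$$

Antipin et al. [4] studied the iteration $x_{k+1}=T_\gamma(x_k)$. Relaxed and inertial versions appear in [14, 15], and a Tseng type method in [3]. Starting from the C-FISTA method of Garner and Zhang [9], Yao, Jolaoso and Shehu [17] proposed

$$\begin{cases}w_k=(1-\theta)x_k+\theta z_k,\\ x_{k+1}=T_\gamma(w_k),\\ z_{k+1}=\frac{\theta}{1+\theta}z_k+\frac1{1+\theta}w_k+\theta(x_{k+1}-w_k).\end{cases}\tag{3}$$

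Under hypotheses that make $T_\gamma$ a contraction of $H$, they proved linear convergence for $0<\theta\le1/\phi$, where $\phi=(1+\sqrt5)/2$.

Is the golden ratio a true threshold for (3)? It is the point where the last line of (3) stops being a convex combination, and convexity makes sense in every norm. Other norms matter for QVIs, since implicit obstacle problems, such as those of impulse control [5], are naturally studied in the maximum norm. This suggests a second question: *must a momentum rule have convex weights in order to converge for contractions in every norm?*

Combettes and Glaudin [8] gave sufficient conditions for iterations with signed weights in Hilbert spaces. Alacaoglu et al. [2] went beyond the golden ratio for a different algorithm, due to Malitsky. Momentum for maximum norm contractions is studied in [1, 11], where acceleration rests on spectral assumptions on affine maps. In the theory of multistep methods, Hundsdorfer et al. [12] characterized boundedness in arbitrary norms by positivity conditions. Their hypothesis bounds the norm of an Euler step, whereas a fixed contraction also constrains every pair of iterates. These additional constraints change the answer (Example 4.1). To our knowledge, neither question has been settled.

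We borrow two ideas. Bravo and Cominetti [7], and Bravo, Champion and Cominetti [6], described the worst case of Mann iterations with convex weights by recursive optimal transport and realized it in the maximum norm. Disproving convergence by interpolating a cycle is the approach of Goujaud et al. [10]. Our new tool is Lemma 3.4, which produces cycles for signed weights.

**Our Contributions.**

- For Hilbert space contractions, (3) converges linearly for every parameter sequence in $[0,1]$. For constant parameters in $[0,1]$, this holds in every Banach space. The bound $1$ is sharp (Theorem 3.3).
- All parameter sequences in $[0,\bar\theta]$ give convergence for all Banach space contractions if and only if $\bar\theta\le1/\phi$ (Theorems 3.3 and 3.5).
- We classify the affine rules with constant coefficients, finite memory and nonzero newest weight that converge for all Banach space contractions (Theorem 3.7). The shortest such rule with a negative weight uses exactly seven iterates.

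**Outline.** Section 2 collects facts on contractions and transport. Section 3 contains the main theorems, Section 4 gives two exact examples, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1.** A map $T$ is a *$\beta$-contraction* if $0\le\beta<1$ and $\|Tx-Ty\|\le\beta\|x-y\|$ for all $x,y$. A sequence *converges linearly* to $x_*$ if $\|x_k-x_*\|=O(\rho^k)$ for some $\rho<1$.

We consider two classes of QVIs for which $T_\gamma$ is a contraction, so that the solution is unique.

- **The Hilbert class** is that of [17]. Here $\mathcal A$ is $\mu$-strongly monotone and $L$-Lipschitz, $\|P_{K(x)}z-P_{K(y)}z\|\le\lambda\|x-y\|$ for all $x,y,z$, and $\beta:=\lambda+\sqrt{1-2\gamma\mu+\gamma^2L^2}<1$. The triangle inequality shows that $T_\gamma$ is a $\beta$-contraction.
- **The obstacle class** has $H=\mathbb R^D$ and the moving set $K(x)=\{y:y\le c(x)\}$, where $c$ and $I-\gamma\mathcal A$ are contractions for $\|\cdot\|_\infty$. Then $T_\gamma(w)=\min\{w-\gamma\mathcal A(w),c(w)\}$ coordinatewise, which is a contraction for $\|\cdot\|_\infty$.

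A problem in the obstacle class is *elementary* if $c$ is order preserving, $\mathcal A(y)=y-\bar y$ for some $\bar y$, and $0<\gamma<2$. The next lemma uses McShane's extension formula [13]. Write $\hat y:=(y,-y)$.

**Lemma 2.2.** *Let $0<\gamma<2$ and $0\le\beta<1$. Let $\{w_k\}$, $\{x_{k+1}\}$ be bounded sequences in $\mathbb R^D$ with*

$$\|x_{k+1}-x_{l+1}\|_\infty\le\beta\|w_k-w_l\|_\infty\qquad(k,l\ge0).\tag{4}$$

*Then some elementary problem in $\mathbb R^{2D}$ satisfies $T_\gamma(\hat w_k)=\hat x_{k+1}$ for all $k\ge0$.*

*Proof.* Put $c_i(y):=\inf_k\{\hat x_{k+1,i}+\beta\max_j(y-\hat w_k)_j\}$. This defines a finite, order preserving $\beta$-contraction. Since $\max_j(\hat w_l-\hat w_k)_j=\|w_l-w_k\|_\infty$, (4) gives $c(\hat w_l)=\hat x_{l+1}$. Choose $\bar y$ so large that $(1-\gamma)\hat w_k+\gamma\bar y\ge\hat x_{k+1}$ for all $k$. □

**Lemma 2.3.** *Let $\beta,\rho\in[0,1)$ and $e_k\ge0$. If $e_{k+1}\le\beta\max_{0\le i\le I}e_{k-i}+C\rho^k$ for all large $k$, then $e_k\to0$ linearly.*

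*Proof.* Choose $\rho_1\in(\rho,1)$ with $\rho_1^{I+1}>\beta$. For large $C'$, induction gives $e_k\le C'\rho_1^k$. □

Let $\nu$ be a finitely supported signed measure on $\mathbb Z$ with total mass zero. A *plan* for $\nu$ is a representation $\nu=\sum b_{ij}(\delta_i-\delta_j)$ with $b_{ij}\ge0$, summed over pairs with $\nu(i)>0>\nu(j)$. For a pseudometric $d$ on $\mathbb Z$, Kantorovich–Rubinstein duality [16, Theorem 1.14] states that

$$\|\nu\|_d:=\min_{\text{plans}}\sum b_{ij}d(i,j)=\max\Big\{\sum_i\nu(i)f_i:\ |f_i-f_j|\le d(i,j)\ \text{for all }i,j\Big\}.\tag{5}$$

The maximum shows that $\|\cdot\|_d$ is a seminorm. The minimum shows that $\|\nu\|_d$ is nondecreasing and superadditive in $d$. It also gives

$$d\ge d'-\varepsilon\ \text{on }\operatorname{supp}\nu\quad\Longrightarrow\quad\|\nu\|_d\ge\|\nu\|_{d'}-\frac\varepsilon2\sum_i|\nu(i)|.\tag{6}$$

**Definition 2.4.** A *rule* of period $N$ and memory $r$ is a family of signed measures $\nu_k$, $k\in\mathbb Z$, of total mass one, with $\operatorname{supp}\nu_k\subset[k-r,k-1]$ and $\nu_{k+N}(j+N)=\nu_k(j)$. Put

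$$(Wx)_k:=\sum_j\nu_k(j)x_j,\qquad(\Phi d)(k,l):=\|\nu_k-\nu_l\|_d.$$

The rule describes the iteration $x_k=T((Wx)_k)$. A *clock* is a real sequence $\tau$ such that $\tau-W\tau$ is constant and $\tau_{k+N}-\tau_k$ is a positive constant.

The map $\Phi$ sends pseudometrics to pseudometrics. Given a clock, let $d_0(k,l):=|\tau_k-\tau_l|$ and $d_j:=\Phi^jd_0$. Taking $f=\pm\tau$ in (5) gives $d_1\ge d_0$, so $d_j$ is nondecreasing in $j$. We call a pair of distinct integers $\{k,l\}$ *stretched* if $d_j(k,l)>d_0(k,l)$ for some $j$.

**Lemma 2.5.** *If $\{k,l\}$ is not stretched and $\tau_k\ge\tau_l$, then $\nu_k-\nu_l$ has a plan in which $b_{ij}>0$ only if $\tau_i\ge\tau_j$ and $\{i,j\}$ is not stretched.*

*Proof.* Take $J$ so large that $d_J>d_0$ on all stretched pairs in the support of $\nu_k-\nu_l$. An optimal plan for $d_J$ satisfies

$$\tau_k-\tau_l=\sum b_{ij}(\tau_i-\tau_j)\le\sum b_{ij}d_0(i,j)\le\sum b_{ij}d_J(i,j)=d_{J+1}(k,l)=\tau_k-\tau_l.$$

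Both inequalities are therefore equalities. □

## 3 Main Results

**Assumption 3.1.** $T$ is a $\beta$-contraction of a real Banach space $X$, with fixed point $x_*$.

For a QVI we take $T=T_\gamma$. We first study (3) with a parameter that may vary.

---

**Algorithm 1** C-FISTA with variable parameter

1. Choose $\theta_k\ge0$ and $x_0=z_0\in X$.
2. For $k=0,1,\dots$, compute

$$\begin{cases}w_k=(1-\theta_k)x_k+\theta_kz_k,\\ x_{k+1}=T(w_k),\\ z_{k+1}=\frac{\theta_k}{1+\theta_k}z_k+\frac1{1+\theta_k}w_k+\theta_k(x_{k+1}-w_k).\end{cases}$$

---

**Remark 3.2.** Eliminating $w_k$ gives

$$z_{k+1}=p(\theta_k)z_k+\omega(\theta_k)x_k+\theta_kx_{k+1},\tag{7}$$

where

$$p(\theta):=\frac{\theta(1-\theta)(2+\theta)}{1+\theta},\qquad\omega(\theta):=\frac{(1-\theta)(1-\theta-\theta^2)}{1+\theta}.$$

The coefficients in (7) sum to one. On $[0,1]$ we have $0\le p\le\frac12$, and $\omega$ is negative exactly on $(1/\phi,1)$.

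**Theorem 3.3.** *Under Assumption 3.1, the sequences $\{x_k\}$ and $\{z_k\}$ of Algorithm 1 converge linearly to $x_*$ in each of these cases:*

*(i) $\theta_k\in[0,1/\phi]$ for all $k$;*

*(ii) $\theta_k\equiv\theta\in[0,1]$;*

*(iii) $X$ is a Hilbert space and $\theta_k\in[0,1]$ for all $k$.*

*If $\theta_k\equiv\theta>1$, then $\{x_k\}$ is unbounded for $T=-\beta I$ on $\mathbb R$, whenever $x_0\ne0$ and $\beta<1$ is close enough to $1$.*

*Proof.* Translate so that $x_*=0$.

(i) Let $M_k:=\max\{\|x_k\|,\|z_k\|\}$. Then $\|x_{k+1}\|\le\beta M_k$. Since (7) is a convex combination, $M_{k+1}\le M_k$. Applying (7) once more, with $p\le\frac12$, gives $M_{k+2}\le\frac{1+\beta}2M_k$.

(ii) Write $p=p(\theta)$ and $q=\theta(1-\theta)$. Define $u_0=x_0$ and $u_{k+1}=pu_k+(1-p)x_k$. Induction using (7) gives

$$z_k=\theta x_k+(1-\theta)u_k,\qquad w_k=(1-q)x_k+qu_k.\tag{8}$$

The argument of (i) now applies to $\max\{\|x_k\|,\|u_k\|\}$.

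(iii) Put

$$\xi_k=x_k-z_k,\qquad v_k=x_{k+1}-w_k,\qquad t_k=\frac{\theta_k}{1+\theta_k}\le\frac12,\qquad\kappa_k=(1-\theta_k)t_k\le\frac14.$$

The algorithm gives $w_k=x_k-\theta_k\xi_k$ and $\xi_{k+1}=(1-\theta_k)(v_k+t_k\xi_k)$.

The maps $\alpha\mapsto\theta_k+\kappa_k\alpha$ are $\frac14$-contractions of $[0,1]$. Hence there are $\alpha_k\in[0,1]$ with $\alpha_k=\theta_k+\kappa_k\alpha_{k+1}$ for all $k$. Since $\alpha_k\ge\theta_k$ and $1-\alpha_k\ge\frac{1-\theta_k}{1+\theta_k}$, we have

$$\alpha_k(1-\alpha_k)\ge\kappa_k.\tag{9}$$

Define

$$h_k=1-(1-\theta_k)\alpha_{k+1},\quad s_k=x_k-\alpha_k\xi_k,\quad E_k=\alpha_k(1-\alpha_k)\|\xi_k\|^2,\quad V_k=\|s_k\|^2+E_k.$$

Then $s_k=w_k-(1-h_k)t_k\xi_k$ and $s_{k+1}=s_k+h_kv_k$. Moreover,

$$2\langle w_k,v_k\rangle+\|v_k\|^2=\|x_{k+1}\|^2-\|w_k\|^2\le-(1-\beta^2)\|w_k\|^2.$$

Expanding $\|s_{k+1}\|^2$, we obtain

$$\|s_{k+1}\|^2-\|s_k\|^2\le-h_k(1-\beta^2)\|w_k\|^2-h_k(1-h_k)\big(\|v_k+t_k\xi_k\|^2-t_k^2\|\xi_k\|^2\big).$$

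As $h_k\ge1-\alpha_{k+1}$, we have $E_{k+1}\le h_k(1-h_k)\|v_k+t_k\xi_k\|^2$. Also $h_k(1-h_k)t_k^2\le\kappa_k/2$. By (9),

$$V_{k+1}\le V_k-h_k(1-\beta^2)\|w_k\|^2-\tfrac12E_k.$$

Again by (9), $\|s_k-w_k\|^2\le\kappa_k^2\|\xi_k\|^2\le E_k/4$. Thus $V_k\le2\|w_k\|^2+\frac32E_k$ and $\|w_k\|^2\le2V_k$. It follows that

$$V_{k+1}\le\big(1-\tfrac13h_k(1-\beta^2)\big)V_k.$$

Finally, $h_k+h_{k+1}\ge1-\alpha_{k+1}+\theta_{k+1}\ge\frac34$, so $V_{k+2}\le e^{-(1-\beta^2)/4}V_k$. Hence $w_k$, $x_k$ and $v_k$ tend to zero linearly. So does $z_k$, because $\|\xi_{k+1}\|\le\|v_k\|+\frac14\|\xi_k\|$.

For the last assertion, (8) remains valid when $\theta>1$, and $(x_k,u_k)$ evolves by the matrix

$$\begin{pmatrix}-\beta(1-q)&-\beta q\\1-p&p\end{pmatrix}.$$

As $\beta\to1$, the value of its characteristic polynomial at $-1$ tends to $2q<0$. For $\beta$ near $1$, it therefore has two distinct real eigenvalues, one of them below $-1$. Neither $(1,1)$ nor $(0,1)$ is an eigenvector, so this eigenvalue occurs in $x_k$ with a nonzero coefficient. □

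We next construct cycles. The idea is to bend the clock into a large circle. On this circle $\Phi$ increases certain short distances and loses almost nothing on the others. A negative weight makes up for that loss.

**Lemma 3.4.** *Suppose that a rule of period $N$ has a clock, and that*

*(a) some $N$-periodic sequence $a_k\ge0$ satisfies $\sum_j|\nu_k(j)|a_j>a_k$ for all $k$;*

*(b) $\{k,l\}$ is stretched whenever $k\ne l$ and the supports of $\nu_k$ and $\nu_l$ meet.*

*Then there are $D$, $\beta<1$ and a nonconstant periodic sequence $x:\mathbb Z\to\mathbb R^D$ with*

$$\|x_k-x_l\|_\infty\le\beta\|(Wx)_k-(Wx)_l\|_\infty\qquad(k,l\in\mathbb Z).$$

*Proof.* Call the pairs in (b) *overlapping*. Up to shifts by $N$ there are finitely many. Hence there are $J$ and $\sigma>0$ such that $d_J\ge d_0+2\sigma$ on all of them. Rescale $a$ so that $\max a_k\le\sigma/4$. Then fix $\varepsilon>0$ with $\sum_j|\nu_k(j)|a_j\ge a_k+\varepsilon$ for all $k$.

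*Step 1: the circle.* Write $\tau-W\tau=h$ and $\tau_{k+N}-\tau_k=\Lambda$. For a large integer $P$, put

$$M=NP,\qquad R=\frac{\Lambda P}{2\pi},\qquad\zeta_k=R\exp(\mathrm i\tau_k/R),\qquad\chi(k,l)=|\zeta_k-\zeta_l|.$$

The sequence $\zeta$ has period $M$. The pseudometric $\chi$ is invariant under a simultaneous shift by $N$, and $\chi\to d_0$ pointwise as $P\to\infty$. By (6), $\Phi^J\chi\to d_J$ pointwise. Thus, for large $P$,

$$\Phi^J\chi\ge\chi+\sigma\quad\text{on overlapping pairs}.\tag{10}$$

We have $\sum_j\nu_k(j)(\tau_j-\tau_k+h)=0$, and the differences $\tau_j-\tau_k$ occurring here are uniformly bounded. Taylor's formula gives

$$(W\zeta)_k=\exp(-\mathrm ih/R)\,\zeta_k+O(1/P)$$

uniformly in $k$. Using $f=\operatorname{Re}(u\zeta)$ with $|u|=1$ in (5), we get $\Phi\chi\ge\chi-O(1/P)$. Since $J$ is fixed, repeated use of (6) yields

$$\Phi^J\chi\ge\chi-O(1/P)\quad\text{uniformly on all pairs}.\tag{11}$$

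*Step 2: the negative weights.* Define the pseudometric $\psi(k,l)=a_k+a_l$ if $k\not\equiv l\pmod M$, and $\psi(k,l)=0$ otherwise. Take $M$ larger than the memory, and suppose that the supports of $\nu_k$ and $\nu_l$ are disjoint modulo $M$.

Let $f$ be the $M$-periodic function equal to $a_j\operatorname{sgn}\nu_k(j)$ on the first support, to $-a_j\operatorname{sgn}\nu_l(j)$ on the second, and to zero on the other residue classes. It is $1$-Lipschitz for $\psi$, so (5) gives

$$(\Phi\psi)(k,l)\ge\psi(k,l)+2\varepsilon.\tag{12}$$

*Step 3: a strictly expanded pseudometric.* Let $d:=\psi+\sum_{j=0}^{J-1}\Phi^j\chi$. Superadditivity gives

$$\Phi d-d\ge(\Phi\psi-\psi)+(\Phi^J\chi-\chi).\tag{13}$$

If a pseudometric vanishes on pairs congruent modulo $M$, its Lipschitz functions are $M$-periodic. By (5), its image under $\Phi$ vanishes on those pairs too. All terms of (13) therefore depend only on residues modulo $M$.

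Let $k\not\equiv l\pmod M$. If the two supports meet modulo $M$, shift $l$ by a multiple of $M$ so that the pair overlaps. By (10), the right side of (13) is then at least $\sigma/2$. Otherwise it is at least $2\varepsilon-O(1/P)$, by (11) and (12).

Fix a large $P$. Then $\Phi d>d$ on all pairs of distinct residues. There are finitely many such pairs, so $d\le\beta\,\Phi d$ for some $\beta<1$.

*Step 4: coordinates.* For $0\le k<l<M$, choose a maximizer $f^{kl}$ in (5) for $\|\nu_k-\nu_l\|_d$. Put $x_j:=(f^{kl}_j)_{k<l}$. This sequence is $M$-periodic, and

$$\|x_k-x_l\|_\infty\le d(k,l)\le\beta(\Phi d)(k,l)=\beta\|(Wx)_k-(Wx)_l\|_\infty.$$

It is nonconstant because $\Phi d>0$ on distinct residues. □

**Theorem 3.5.** *Let $1/\phi<\theta<1$ and $0<\gamma<2$. Let $\{\theta_k\}$ repeat the pattern*

$$0,\ \tfrac1{10},\ \theta,\ 0,\ \theta,\ \theta.$$

*There are an elementary obstacle problem and a starting point $x_0=z_0$ for which Algorithm 1 generates a nonconstant periodic sequence $\{x_k\}$.*

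*Proof.* A step with $\theta_k=0$ gives $w_k=z_{k+1}=x_k$. By (7), the algorithm is therefore the rule of period six with $w_k=(Wx)_{k+1}$ and

$$\begin{aligned}\nu_1&=\delta_0,&\nu_2&=\tfrac1{10}\delta_0+\tfrac9{10}\delta_1,&\nu_3&=A\delta_0+B\delta_1+C\delta_2,\\ \nu_4&=\delta_3,&\nu_5&=\theta\delta_3+(1-\theta)\delta_4,&\nu_6&=A'\delta_3+B'\delta_4+C'\delta_5.\end{aligned}$$

The coefficients are

$$A=\tfrac{189}{1100}\theta>\tfrac1{10},\qquad B=\tfrac{801}{1100}\theta\in\big(0,\tfrac9{10}\big),\qquad C=1-\tfrac9{10}\theta>0,$$

$$A'=\theta p(\theta)>0,\qquad B'=\theta\omega(\theta)\in(-1,0),\qquad C'=1-\theta+\theta^2>0.$$

Set $\tau_0=0$ and $\tau_k=1+(W\tau)_k$ for $1\le k\le6$. Then $\tau_1=1$, $\tau_2=\frac{19}{10}$, $\tau_3>0$ and

$$\tau_6=\tau_3+1+B'+(2-\theta)C'>0.$$

Extending by $\tau_{k+6}=\tau_k+\tau_6$ gives a clock.

*Condition (a).* Let $a$ be $6$-periodic with $a_k=1-k\eta$ for $0\le k\le5$, where $\eta>0$ is small. For $1\le k\le5$, the measure $\nu_k$ is a probability measure on $\{0,\dots,k-1\}$, so $(Wa)_k>a_k$. For $k=6$,

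$$\sum_j|\nu_6(j)|a_j\ge(1+2|B'|)(1-5\eta)>1=a_6.$$

*Condition (b).* Up to shifts, the overlapping pairs are those inside $\{1,2,3\}$ and those inside $\{4,5,6\}$.

The measure $\nu_3-\nu_2$ has signs $+,-,+$ at $0,1,2$, and $\tau_0<\tau_1<\tau_2$. Its only plan moves mass in both directions along the clock. By Lemma 2.5, $\{2,3\}$ is stretched.

Lemma 2.5 also shows that $\{k,l\}$ is stretched whenever some atom of $\nu_k-\nu_l$ forms a stretched pair with every atom of the opposite sign. We apply this in the following order.

| Pair | Chosen atom | Atoms of opposite sign lie in |
|---|---|---|
| $\{3,4\}$ | $2$ | $\{3\}$ |
| $\{4,5\}$ | $4$ | $\{3\}$ |
| $\{4,6\}$, $\{5,6\}$, $\{6,7\}$ | $4$ | $\{3,5\}$ |
| $\{1,2\}$, $\{1,3\}$ | $1$ | $\{0\}$ |

The last row uses that $\{0,1\}$ is a shift of $\{6,7\}$. This proves (b).

Lemma 3.4 gives a nonconstant periodic sequence satisfying (4), and Lemma 2.2 gives the obstacle problem. The measures $\nu_k$ with $k\ge1$ involve only nonnegative indices. Hence Algorithm 1, started at $\hat x_0$, generates $\{\hat x_k\}$. □

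**Corollary 3.6.** *Let $\bar\theta>0$. Algorithm 1 converges for all starting points, all parameter sequences in $[0,\bar\theta]$ and all QVIs*

*(i) in the Hilbert class, if and only if $\bar\theta\le1$;*

*(ii) in the obstacle class, if and only if $\bar\theta\le1/\phi$.*

*Proof.* Combine Theorems 3.3 and 3.5. The map $-\beta I$ arises in the Hilbert class from $K\equiv\mathbb R$, $\mathcal A=I$ and $\gamma=1+\beta$. □

We now turn to general momentum with constant coefficients.

---

**Algorithm 2** Affine momentum with finite memory

1. Choose real $g_0,\dots,g_{r-1}$ with $\sum_jg_j=1$ and $g_0\ne0$. Choose $x_0,\dots,x_{1-r}\in X$.
2. For $k=0,1,\dots$, compute

$$w_k=\sum_{j=0}^{r-1}g_jx_{k-j},\qquad x_{k+1}=T(w_k).$$

---

Write $g(t)=\sum_jg_jt^j$. Call a nonempty set $S$ of positive integers *admissible* if, for each $n\in S$, there is a finite representation

$$g(t)(1-t^n)=\sum_{m\in S}Q_{nm}(t)(1-t^m)\tag{14}$$

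in which the polynomials $Q_{nm}$ have nonnegative coefficients. The set $\{1\}$ is admissible exactly when all $g_j\ge0$.

**Theorem 3.7.** *Fix $0<\gamma<2$. The following are equivalent for Algorithm 2.*

*(i) It converges linearly to the fixed point for every contraction on every Banach space and all starting values.*

*(ii) It converges for every elementary obstacle problem with step $\gamma$, whenever $x_0=\dots=x_{1-r}$.*

*(iii) There is an admissible set.*

*(iv) There is an admissible subset of $\{1,\dots,r^2\}$.*

*Proof.* We begin with two observations. First, the identity

$$1-t^{m+m'}=(1-t^m)+t^m(1-t^{m'})$$

shows that $S$ is admissible if and only if the additive semigroup $\langle S\rangle$ is. The minimal generators of this semigroup are pairwise incongruent modulo $\min S$. We may therefore take $S$ finite, with $|S|\le\min S$.

Second, after division by $1-t$, every term on the right of (14) has nonnegative coefficients. Comparing degrees and values at $t=1$ gives

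$$\deg Q_{nm}+m\le n+r-1\quad(Q_{nm}\ne0),\qquad\sum_mm\,Q_{nm}(1)=n.\tag{15}$$

(iii)⇒(i). Write $Q_{nm}(t)=\sum_iQ_{nmi}t^i$. For $n\in S$ and large $k$, (14) says that

$$w_k-w_{k-n}=\sum_{m,i}Q_{nmi}(x_{k-i}-x_{k-i-m}).$$

Put $e_k:=\max_{n\in S}\|x_k-x_{k-n}\|/n$. Contractivity and (15) give $e_{k+1}\le\beta\max_{0\le i\le I}e_{k-i}$ for a fixed $I$. Hence $e_k\to0$ linearly.

Let $\Delta=\gcd S$. Since $\Delta$ is an integer combination of elements of $S$, also $x_k-x_{k-\Delta}\to0$ linearly. Divide (14) by $1-t^\Delta$ and reduce modulo $t^\Delta-1$. This gives $ng\equiv\sum_mmQ_{nm}$. Thus the numbers

$$G_a:=\sum_{j\equiv a\ (\mathrm{mod}\ \Delta)}g_j,\qquad0\le a<\Delta,$$

are nonnegative, and they sum to one. For some $\rho<1$ we have $w_k=\sum_aG_ax_{k-a}+O(\rho^k)$. Consequently,

$$\|x_{k+1}-x_*\|\le\beta\max_{0\le a<\Delta}\|x_{k-a}-x_*\|+O(\rho^k),$$

and Lemma 2.3 applies.

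(i)⇒(ii) is immediate.

(ii)⇒(iii). Suppose that no admissible set exists. Consider the rule $\nu_k=\sum_jg_j\delta_{k-1-j}$, which has period one and the clock $\tau_k=k$. Some $g_j$ is negative, so condition (a) of Lemma 3.4 holds with $a\equiv1$.

Let $S$ be the set of $n\ge1$ for which $\{0,n\}$ is not stretched. For $n\in S$, Lemma 2.5 writes $\nu_1-\nu_{1-n}$ as a nonnegative combination of measures $\delta_{-i}-\delta_{-i-m}$ with $i\ge0$ and $m\in S$. Replacing $\delta_{-i}$ by $t^i$ gives (14). As no set is admissible, $S$ must be empty. Hence condition (b) holds too.

Let $\bar x$ and $\beta$ be given by Lemma 3.4. It remains to reach this cycle from equal starting values, which we do with one extra coordinate.

Run Algorithm 2 on the scalar map $y\mapsto sy$ from $y_0=\dots=y_{1-r}=1$, and put $u_k=\sum_jg_jy_{k-j}$. Because $g_0\ne0$, $u_k$ is a polynomial in $s$ of degree exactly $k$. Choose $s>0$ with $s\sum_j|g_j|<1$, outside the countable set on which some $u_k$ vanishes or two of them agree. Then $u_k\to0$, and so

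$$\eta:=\inf\{|u_k-u_l|:0\le k<r,\ l\ge0,\ l\ne k\}>0.$$

Put $\beta'=\max\{\beta,s\}<1$, and choose $Y$ with $\beta'Y\eta\ge\max_{k,l}\|\bar x_k-\bar x_l\|_\infty$. Define

$$x_k:=(\bar x_{\max\{k,0\}},\,Yy_k),\qquad w_k:=\sum_jg_jx_{k-j}.$$

These bounded sequences satisfy (4) with $\beta'$. For the last coordinate, this follows from $y_{k+1}=su_k$. For the other coordinates, it follows from Lemma 3.4 when $k,l\ge r$, and from the choice of $Y$ otherwise. The starting values are equal and $\{x_k\}$ does not converge. By Lemma 2.2, (ii) fails.

(iii)⇔(iv). Only the forward implication needs proof, and we may assume that $g_j<0$ for some $j$. Choose $n\in\langle S\rangle$ with $n\ge r$, and expand $g(t)(1-t^n)$ as a positive combination of terms $t^i(1-t^m)$ with $m\in S$.

The coefficient of $t^j$ is negative, so some term has $i+m=j$. The coefficient of $t^{n+j}$ is positive, so some term has $i=n+j$. Together with (15), this gives

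$$\min S\le\min\{j,\ r-1-j\}.\tag{16}$$

Thus $S$ has at most $r-1$ elements, and one of them is below $r$. Some interval $(ar,(a+1)r]$ with $1\le a\le r-1$ therefore misses $S$. By (15), the nonempty set $S\cap[1,ar]$ is admissible. □

**Corollary 3.8.** *If $r\le6$, Algorithm 2 converges for every contraction on every Banach space if and only if all $g_j\ge0$. This equivalence fails for $r=7$.*

*Proof.* Suppose that $S$ is admissible and $g_j<0$. Then $1\notin S$, by (14). If $\min S\ge3$, then (16) gives $r\ge7$.

If $2\in S$, the coefficient sequence $\{h_i\}$ of $(1+t)g(t)$ is a nonnegative combination of blocks of at least two consecutive ones. Extending coefficients by zero, we obtain

$$0\le h_{i-1}-h_i+h_{i+1}=g_{i-2}+g_{i+1}\qquad(i\in\mathbb Z).$$

Hence $g_{j-3}$ and $g_{j+3}$ are positive, and again $r\ge7$. Example 4.1 settles the case $r=7$. □

**Remark 3.9.**

(a) Condition (iv) is a finite test. Start with $S=\{1,\dots,r^2\}$ and repeatedly delete any $n$ for which (14) is infeasible. By (15), each check is a linear program of size polynomial in $r$. No element of an admissible subset is ever deleted. So (iv) holds exactly when the final set is nonempty, and at most $r^4$ checks are needed.

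(b) A $\beta$-contraction for $\|\cdot\|_\infty$ on $\mathbb R^D$ has Lipschitz constant at most $\beta D^{1/p}$ for $\|\cdot\|_p$. Each of our counterexamples is therefore also a contraction for a uniformly convex and uniformly smooth norm.

## 4 Examples

Both examples are exact and can be checked by hand.

**Example 4.1 (a negative weight that works in every norm).** Let

$$w_k=\tfrac15\,(x_k+x_{k-1}+x_{k-2}-x_{k-3}+x_{k-4}+x_{k-5}+x_{k-6}).$$

The set $\{2,3\}$ is admissible, since

$$\begin{aligned}5g(t)(1-t^2)&=(t+t^5)(1-t^2)+(1+t^5)(1-t^3),\\ 5g(t)(1-t^3)&=(t+t^2+t^6)(1-t^2)+(1+t^4+t^6)(1-t^3).\end{aligned}$$

The rule thus converges linearly for every contraction on every Banach space, although $\sum_j|g_j|=7/5$.

The inequality $\|Tw-x_*\|\le\beta\|w-x_*\|$ alone cannot prove this. Indeed, let the coordinates of $\{x_k\}$ run through all $7$-periodic sequences of signs. This nonconvergent sequence satisfies $\|x_{k+1}\|_\infty=1=\frac57\|w_k\|_\infty$ for every $k$.

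**Example 4.2 (a rule that works in Hilbert spaces but not in every norm).** Let

$$w_k=\tfrac18\,(3x_k+6x_{k-1}-x_{k-2}).$$

For real $s$ we have $|g(e^{\mathrm is})|^2=1-\frac3{16}(1-\cos s)^2\le1$. For a $\beta$-contraction of a Hilbert space with $x_*=0$, Parseval's identity gives

$$\sum_{k=1}^{n+1}\|x_k\|^2\le\beta^2\sum_{k=0}^n\|w_k\|^2\le\beta^2\sum_{k=-2}^n\|x_k\|^2.$$

Hence $\sum_k\|x_k\|^2<\infty$ and $x_k\to0$. By Corollary 3.8 and Theorem 3.7, the same rule fails to converge on some elementary obstacle problem.

## 5 Conclusion

The reciprocal of the golden ratio is the exact bound for the C-FISTA projection algorithm when the parameter may vary and the map is a contraction in an arbitrary norm. If the parameter is constant, or the norm comes from an inner product, the exact bound is $1$. For the constant-coefficient rules of Algorithm 2, convergence in every norm is equivalent to the existence of an admissible set of lags, which is strictly weaker than convexity of the weights.

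The dimensions and contraction factors of our counterexamples depend on the rule, and we have not estimated them. We leave open the classification in a fixed dimension, and for general periodic or infinite-memory rules.
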